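\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{The Optimal Superexponential Rate at Almost Every Demand for Nonsmooth Strongly Convex Resource Allocation on Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast distributed resource allocation can converge at a typical demand. The digraph is fixed and strongly connected. The local costs are strongly convex and may be nonsmooth, and the local constraints are arbitrary closed convex sets. A randomized secant algorithm is designed that uses exact local responses to prices and exact real-valued messages. For every such problem and almost every feasible demand, its error after $t$ communication rounds is almost surely at most $\exp(-(1-o(1))\,t\ln t/(2\Gamma))$, where $\Gamma$ is the maximum cycle mean of the distance matrix of the digraph. This rate is optimal over the problem class, including the constant $2\Gamma$, among algorithms that make a bounded number of local oracle calls per round. For a fixed network and dimension, a demand with a bounded, compactly supported density, and bounded optimal prices, the minimax expected number of rounds needed to reach mismatch $\varepsilon$ is $(2\Gamma+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. With proximal calls, the superexponential upper bound extends to merely convex costs, for almost every demand and linear cost perturbation that admit a Karush--Kuhn--Tucker point.
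\end{abstract}

\section{Introduction}
In distributed resource allocation, agents with their own costs and constraints must meet a total demand at least cost while communicating only with their neighbors. Economic dispatch is the standard example. The costs often have kinks, the constraints are often active, and the links may be one-way.

In \cite{Yi}, projected primal-dual dynamics were given for smooth costs on undirected graphs, and in \cite{Deng} weight-balanced digraphs were treated. Our starting point is the work of Nian, Li and Liu \cite{Nian}. Their algorithm converges asymptotically for nonsmooth strongly convex costs with general convex constraints. They obtain an exponential rate when the constraints are absent and the gradients are Lipschitz. A similar division between the two cases appears in discrete time in \cite{Nedic}, and sublinear rates on time-varying digraphs are given in \cite{Aybat}. This raises two questions. What is the best possible rate for the nonsmooth constrained problem, and how much speed is really lost to nonsmoothness and constraints?

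The worst case has been studied in detail. Dimension-free communication bounds for nonsmooth consensus optimization are polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy \cite{Scaman,Kovalev}. In a fixed dimension, convex minimization takes order $\ln(1/\varepsilon)$ oracle calls \cite{NY}. In resource allocation, however, the same costs serve many demands, so it is natural to ask about a typical demand. Error bounds, and with them linear convergence, are known to hold for almost every linear perturbation \cite{Rock76,DL}. In the spirit of smoothed analysis \cite{ST}, bounds proportional to $\ln(1/\varepsilon)$ were proved in \cite{AS} for perturbed matrix games and in \cite{Xiong} for random linear programs. Gradient and Newton-type methods on perturbed problems are studied in \cite{CC}.

The explicit rates faster than linear that we know of require more regularity. Examples are Newton methods under semismoothness of positive order \cite{QS}, quasi-Newton methods under a regularity condition on the Hessian \cite{RN}, and average-case root finding for random smooth functions \cite{NRW}. A general convex problem need not have such regularity even at typical demands. Its response to prices is then differentiable at the solution, but differentiability alone gives no explicit superlinear rate.

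This paper shows that a universal superexponential rate exists and identifies it. The contributions are as follows.
\begin{enumerate}
\item For arbitrary strongly convex costs and closed convex constraints on a strongly connected digraph, we design an algorithm whose error at almost every feasible demand is almost surely at most $t^{-(1-o(1))t/(2\Gamma)}$ after $t$ rounds (Theorem~\ref{th1}). The number $\Gamma$ depends only on the digraph. The leading term does not depend on the dimension or the conditioning. The bound extends to merely convex costs under a generic linear perturbation, whenever a Karush--Kuhn--Tucker (KKT) point exists (Theorem~\ref{th2}).
\item We prove a matching lower bound for all algorithms with boundedly many local oracle calls per round (Theorem~\ref{th3}). It allows randomization, unlimited messages, and proximal and higher-order oracles. The hard costs are unconstrained, have Lipschitz gradients, and have condition number at most $2$. Thus, for strongly convex costs at typical demands, nonsmoothness and constraints do not affect the leading term.
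\item We determine the minimax expected number of rounds for a random demand up to a factor $1+o(1)$, assuming a bounded, compactly supported density and bounded optimal prices (Theorem~\ref{th4}).
\end{enumerate}
All results are asymptotic in the accuracy, with the network and the dimension fixed. They assume exact local solves and exact real arithmetic.

The algorithm builds on the sequential secant method \cite{Wolfe}. Coordinate probing and safeguarding by a globally convergent iteration are also established ideas \cite{Polak,TP}. The analysis uses a square-function estimate of classical type \cite{Stein,Dorr}, and the lower bound uses the familiar device of dividing a hard instance among distant agents \cite{Scaman}. To our knowledge, the use of a square function to obtain an optimization rate, and the matching lower bound, are new.

Section~\ref{s2} contains the preliminaries and the model. Section~\ref{s3} presents the algorithm, its analysis and the lower bound. Section~\ref{s4} gives two examples, and Section~\ref{s5} concludes.

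\textsl{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,\rho)$ is an open ball, and $|U|$ is the Lebesgue measure of a set $U$. ``Almost every'' refers to Lebesgue measure. The Jacobian of a Lipschitz map $G$ is written $\nabla G$. For small $\varepsilon>0$, put $\Lambda(\varepsilon)=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

\section{Preliminaries and Formulation}\label{s2}

\subsection{Graph Theory}
Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,N\}$, with $N\ge2$. For $i\ne j$, let $D_{ij}$ be the least number of links that a message must cross to go from $i$ to $j$. Define
\begin{equation}\label{Gamma}
\Gamma=\max\ \frac1p\sum_{s=1}^{p}D_{i_{s-1}i_s},
\end{equation}
where the maximum is over $p\ge2$ and distinct agents $i_1,\dots,i_p$, with $i_0=i_p$. Then $1\le\Gamma\le\diam\mathcal G<2\Gamma$. For undirected graphs and directed rings, $\Gamma=\diam\mathcal G$. The next fact is standard in max-plus algebra \cite{BCOQ}.

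\begin{lemma}\label{lgraph}
Put $D_{ii}=1$, $t_i(1)=0$ and $t_i(s+1)=\max_j\{t_j(s)+D_{ji}\}$. Then $t_i(s+1)\le\Gamma s+N^2$.
\end{lemma}
\emph{Proof:} The number $t_i(s+1)$ is the $D$-weight of a walk with $s$ steps. Split the walk into simple cycles, loops and a path with fewer than $N$ steps. Cycles and loops have mean weight at most $\Gamma$, and the path has weight at most $N^2$. \hfill$\Box$

\subsection{Convex Analysis and Firmly Nonexpansive Maps}
A map $G:\R^m\to\R^m$ is \emph{firmly nonexpansive} if
\[
(G(z)-G(y))^T(z-y)\ge\|G(z)-G(y)\|^2
\]
for all $z,y$. Equivalently, $2G-I$ is $1$-Lipschitz. Such a map is $1$-Lipschitz, and averages of such maps are firmly nonexpansive.

\begin{lemma}[see \cite{BC,BP}]\label{lplain}
Let $G$ be firmly nonexpansive, let $v\in\R^m$, and let $y_{s+1}=y_s-(G(y_s)-v)$.

1) The set $G^{-1}(v)$ is convex, and $\|G(y_s)-v\|$ is nonincreasing.

2) If $(y_s)$ is bounded, then $G^{-1}(v)\neq\emptyset$.

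3) If $G(y^*)=v$, then $y_s$ converges to a point of $G^{-1}(v)$, and $(s+1)\|G(y_s)-v\|^2\le\|y_0-y^*\|^2$.

4) If $v$ is interior to the range of $G$, then some neighborhood of $v$ has a bounded preimage.
\end{lemma}

\subsection{Nonsmooth Analysis}
In this subsection $G$ is firmly nonexpansive. Throughout the paper, $C,c,c_0,c_1$ denote positive constants depending only on $m$ and a radius $R\ge1$, unless stated otherwise.

For $K\ge1$, call $v$ \emph{$(R,K)$-regular} if there is $z^*$ with $G(z^*)=v$ and $\|z^*\|\le R$ such that
\begin{equation}\label{EB}
\|G(z)-v\|\le 1/K\ \Longrightarrow\ \|z-z^*\|\le K\|G(z)-v\|.
\end{equation}
We need an elementary quantitative form of the known genericity of error bounds \cite{Rock76,DL}. Related estimates for convex functions are in \cite{CDM}.

\begin{lemma}\label{lreg}
The points of $G(\{\|z\|\le R\})$ that are not $(R,K)$-regular lie in a set of measure at most $C/K$.
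\end{lemma}
\emph{Proof:} Define the finite measure $\nu(U)=|G^{-1}(U)\cap B(0,R+2)|$. Let $v=G(z^*)$ with $\|z^*\|\le R$, and suppose that (\ref{EB}) fails at $z$. Choose $\rho\in(0,1/K]$ with $\|G(z)-v\|\le\rho$ and $\|z-z^*\|>K\rho$.

Run the iteration of Lemma~\ref{lplain} from $z$. Its steps and residuals have norm at most $\rho$, and it converges to some $z'\in G^{-1}(v)$. The polygon through the iterates, together with the segment $[z',z^*]$, is a connected set on which $\|G-v\|\le2\rho$.

This set contains a point at each of the distances $0,2\rho,\dots,2\lfloor K/2\rfloor\rho$ from $z^*$. The balls of radius $\rho$ about these points are disjoint, lie in $B(0,R+2)$, and are mapped into $B(v,3\rho)$. Hence
\[
\nu(B(v,3\rho))\ge\tfrac12K\,3^{-m}|B(v,3\rho)|.
\]
By the Hardy--Littlewood maximal inequality \cite{Stein}, the points $v$ that admit such a ball have measure at most $C\nu(\R^m)/K$. \hfill$\Box$

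Next we measure how far $G$ is from affine at the scales
\begin{equation}\label{scales}
\rho_k=(k!)^{-a},\qquad k\ge1,\quad a\in[1/4,1/2].
\end{equation}
Fix a smooth probability density $\varphi$ supported in the unit ball, and put
\[
H_k(z)=\int\nabla G(z-\rho_k y)\varphi(y)\,dy .
\]
Then $\|H_k(z)\|\le1$. For $A\ge1$, define $b_k(z)\ge0$ by
\begin{align}
&b_k(z)^2=\|H_{k+1}(z)-H_k(z)\|^2\notag\\
&\ +\frac1{\rho_k^{m+2}}\int_{\|h\|\le A\rho_k}\!\!\|G(z+h)-G(z)-H_k(z)h\|^2dh.\label{bk}
\end{align}
The following is a version of the classical square-function estimates \cite{Stein,Dorr}.

\begin{lemma}\label{lsq}
$\int_{\|z\|\le R}\sum_{k\ge1}b_k(z)^2\,dz\le CA^{2m+4}$.
\end{lemma}
\emph{Proof:} Subtract $G(0)$ from $G$, and multiply by a radial cutoff that decreases linearly from $1$ to $0$ between the radii $R+A$ and $2(R+A)$. This does not change $b_k$ on $\{\|z\|\le R\}$. The new map, still denoted by $G$, is compactly supported and $3$-Lipschitz. Its Fourier transform therefore satisfies $\int\|\xi\|^2\|\hat G(\xi)\|^2d\xi\le CA^m$.

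We have $|\hat\varphi|\le1$, $|1-\hat\varphi(\xi)|\le C\|\xi\|$ and $|\hat\varphi(\xi)|\le C/\|\xi\|$. Put $s_k=\rho_k\|\xi\|$. For $\|h\|\le A\rho_k$ it follows that
\begin{align*}
|e^{\mathrm i h^T\xi}-1-\mathrm i h^T\xi\,\hat\varphi(\rho_k\xi)|&\le CA^2\min\{s_k^2,1\},\\
|\hat\varphi(\rho_{k+1}\xi)-\hat\varphi(\rho_k\xi)|&\le C\min\{s_k,1,s_{k+1}^{-1}\}.
\end{align*}
By Plancherel's theorem, $\int b_k^2\,dz$ is at most
\[
CA^{m+4}\int\|\xi\|^2\|\hat G(\xi)\|^2\min\{s_k,1,s_{k+1}^{-1}\}^2\,d\xi .
\]
Since $s_{k+1}\le2^{-1/4}s_k$, the last factors have a bounded sum over $k$. Indeed, the terms with $s_k\le1$ and those with $s_{k+1}\ge1$ are dominated by geometric series, and at most one other term remains. \hfill$\Box$

\subsection{Problem Formulation}
As in \cite{Nian}, the problem is
\begin{equation}\label{P}
\min_{x_i\in\Omega_i}\ \sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i .
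\end{equation}
We call $d=(d_1,\dots,d_N)\in\R^{Nn}$ the demand, and put $\bar d=\frac1N\sum_id_i$.

\begin{assumption}\label{a1}
The digraph is fixed and strongly connected, and its $N\ge2$ agents have distinct labels.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i:\R^n\to\R$ is convex, and each $\Omega_i\subset\R^n$ is nonempty, closed and convex.
\end{assumption}
\begin{assumption}\label{a3}
Each $f_i$ is $\omega$-strongly convex on $\Omega_i$, for a known $\omega>0$.
\end{assumption}

A demand is \emph{feasible} if $\bar d\in\frac1N\sum_i\Omega_i$, and \emph{interior} if $\bar d$ is interior to this set. Almost every feasible demand is interior, because the boundary of a convex set is null. Under Assumption~\ref{a3}, the response of agent $i$ to a price $\lambda\in\R^n$ is
\[
X_i(\lambda)=\arg\min_{x\in\Omega_i}\{f_i(x)-\lambda^Tx\}.
\]

\begin{lemma}[see \cite{BC,Rock70}]\label{lkkt}
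Under Assumptions~\ref{a2} and~\ref{a3}, each map $z\mapsto X_i(\omega z)$ is firmly nonexpansive. Every interior demand has an optimal price, that is, a $\lambda^*$ with $\frac1N\sum_iX_i(\lambda^*)=\bar d$. For any optimal price, $x_i^*=X_i(\lambda^*)$ is the unique solution of (\ref{P}).
\end{lemma}

A continuous-time rate can be changed by rescaling time, so we count communication rounds. In round $t=0,1,\dots$, each agent reads the messages sent to it in the previous round and makes at most $q$ oracle calls, possibly adaptively. It then sends arbitrary messages on its outgoing links and outputs an estimate $x_i(t)$. Here $q\ge1$ is fixed.

Agent $i$ knows $\mathcal G$, $\Omega_i$ and $d_i$, and accesses $f_i$ through calls of two kinds.
\begin{itemize}
\item It chooses $\lambda\in\R^n$ and $\eta\ge0$, and receives the minimizer $x$ of $f_i(x)-\lambda^Tx+\frac\eta2\|x\|^2$ over $\Omega_i$. This is a price call if $\eta=0$ and a proximal call if $\eta>0$.
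\item It chooses a point $x\in\Omega_i$ directly.
\end{itemize}
In both cases $x$ is the \emph{point of the call}. The answer may include any local information at $x$, meaning information that is the same for any two costs that agree near $x$. This includes values, subgradients and all derivatives that exist. The agents may share a random seed, and all rules are measurable. The error is
\[
\err(t)=\max_i\|x_i(t)-x_i^*\| .
\]

\begin{remark}
The model includes the usual subgradient and proximal discretizations of the dynamics in \cite{Yi,Deng,Nian}. Our algorithm uses only one price or proximal call per agent per round, and no further local information.
\end{remark}

\section{Main Results}\label{s3}
We design the algorithm in Section~\ref{sA} and analyze it in Section~\ref{sB}. Its optimality is proved in Section~\ref{sC}.

\subsection{Distributed Algorithm Design}\label{sA}
The algorithm solves an equation $r(z):=G(z)-v=0$, where $G:\R^m\to\R^m$ is firmly nonexpansive. For problem (\ref{P}) under Assumption~\ref{a3}, we take
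\begin{equation}\label{G1}
m=n,\qquad G(z)=\frac1N\sum_{i=1}^NX_i(\omega z),\qquad v=\bar d .
\end{equation}
Thus $r(z)$ is the mean mismatch at the price $\omega z$.

Let $\rho_k$ be as in (\ref{scales}), and let $e_1,e_2,\dots$ run cyclically through the standard basis of $\R^m$. Put
\[
\alpha=\frac1{8\sqrt m},\qquad\theta_k=\rho_ke_k .
\]
Let all $\zeta_k,\zeta_k'$ be independent, and uniform on $B(0,\alpha\rho_k)$. Stage $k=1,2,\dots$ seeks a point $z_k$ whose residual $r_k=r(z_k)$ is near the target $\theta_k$.

\medskip\noindent\textbf{Algorithm 1, stage $k$.}
\begin{enumerate}
\item \emph{Prediction.} Suppose that the $m+1$ stages $j=k-m-1,\dots,k-1$ exist and succeeded, and that their residuals are affinely independent. Find weights with
\begin{equation}\label{weights}
\sum_jw_j=1,\qquad\sum_jw_jr_j=\theta_k,
\end{equation}
and set $p_k=\sum_jw_jz_j$. Otherwise set $p_k=0$.
\item \emph{Trial.} Evaluate $r(p_k+\zeta_k)$. If it is within $2\alpha\rho_k$ of $\theta_k$, the stage succeeds with $z_k=p_k+\zeta_k$.
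\item \emph{Correction.} Otherwise iterate $y\leftarrow y-(r(y)-\theta_k)$ from $y=p_k$, using at most $\rho_k^{-3}$ evaluations. As soon as $\|r(y)-\theta_k\|\le\alpha\rho_k$, set $z_k=y+\zeta_k'$ and evaluate $r(z_k)$; the stage succeeds. If no such $y$ is found, the stage fails.
\end{enumerate}
\medskip

Since $G$ is $1$-Lipschitz, every successful stage satisfies
\begin{equation}\label{accept}
\|r_k-\theta_k\|\le2\alpha\rho_k,\qquad\|r_k\|\le\tfrac54\rho_k .
\end{equation}
Let $Q_k$ be the number of evaluations of $r$ in stages $1,\dots,k$.

Each agent runs a copy of Algorithm~1 with the shared seed. To evaluate $r(z)$, agent $i$ computes $X_i(\omega z)-d_i$ and floods this vector with its label. It starts the next evaluation in the first later round in which it holds all $N$ vectors. These times obey the recursion in Lemma~\ref{lgraph}. Hence every agent has finished stage $k$ by round
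\begin{equation}\label{time}
\Gamma Q_k+N^2 .
\end{equation}
Agent $i$ outputs $X_i(\omega z_k)$ for its latest successful stage, and any point of $\Omega_i$ before the first success. The local constraints therefore hold at all times.

\begin{remark}
The algorithm aims at $\theta_k$ rather than at zero so that its last $m+1$ residuals stay in good position for interpolation. One evaluation per stage then both improves the price and refreshes the secant model. The random terms keep the samples away from small sets on which $G$ is unusually far from affine.
\end{remark}

\begin{remark}
Flooding puts up to $N$ vectors in a message and discloses individual mismatches. Alternatively, one agent can collect the sum along an in-tree and send the next price along an out-tree. Messages then have size $O(n)$, and the upper bounds for (\ref{G1}) hold with $\Gamma$ replaced by $2\diam\mathcal G<4\Gamma$.
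\end{remark}

\subsection{Convergence Analysis}\label{sB}
We first check that the interpolation is stable.

\begin{lemma}\label{lgeo}
Suppose that $(k-1)^{-a}\le\alpha$ and that stages $k-m-1,\dots,k-1$ succeeded. Then their residuals are affinely independent, and the weights in (\ref{weights}) satisfy
\begin{equation}\label{wbound}
\sum_j|w_j|\rho_j\le6\sqrt m\,\rho_{k-1}.
\end{equation}
\end{lemma}
\emph{Proof:} Eliminating $w_{k-1}$ from (\ref{weights}) gives
\[
\sum_{j=k-m-1}^{k-2}(w_j\rho_j)\frac{r_j-r_{k-1}}{\rho_j}=\theta_k-r_{k-1}.
\]
For these $j$ we have $\rho_{k-1}\le\alpha\rho_j$. By (\ref{accept}), the vector $(r_j-r_{k-1})/\rho_j$ is within $4\alpha=1/(2\sqrt m)$ of $e_j$. The coefficient matrix is thus within $1/2$ of a permutation matrix, and its inverse has norm at most $2$.

The right side has norm at most $2\rho_{k-1}$, so $\sum_{j\le k-2}|w_j|\rho_j\le4\sqrt m\rho_{k-1}$. It follows that $\sum_{j\le k-2}|w_j|\le4\sqrt m\alpha=1/2$ and $|w_{k-1}|\le3/2$. This gives (\ref{wbound}). \hfill$\Box$

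The next lemma is the main estimate. It bounds the cost of all corrections by the square function.

\begin{lemma}\label{lkey}
Let $v$ be $(R,K)$-regular with solution $z^*$, and put $b_j=b_j(z^*)$ with $A=4K$. There is a deterministic index $k_1$, with $1/\rho_{k_1}\le CK^2$, such that every stage $k\ge k_1$ succeeds and $\|z_k-z^*\|\le2K\rho_k$. Moreover, there are random variables $\delta_j\ge0$ such that, for $k\ge k_1$,
\begin{gather}
Q_k\le k+CK^6+CK^4\sum_{j=k_1}^kj^{2a}\delta_j^2,\label{Qk}\\
\E\sum_{j\ge k_1}\delta_j^2\le C\sum_{j\ge1}b_j^2.\label{dsum}
\end{gather}
\end{lemma}
\emph{Proof:} 1) \emph{Late stages succeed.} Let $k_0\ge3$ be the least index with $(k_0-1)^{-a}\le\alpha$ and $\rho_{k_0}\le c_0/K$, where $c_0\le1/2$ is small. Put $k_1=k_0+2m+2$. By minimality, $1/\rho_{k_0-1}\le CK$. Since $k_1!\le C((k_0-1)!)^2$, we get $1/\rho_{k_1}\le CK^2$. The stages before $k_1$ use at most $\sum_{k<k_1}(\rho_k^{-3}+2)\le CK^6$ evaluations.

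Let $k\ge k_0$. If stage $k$ succeeds, then (\ref{EB}) and (\ref{accept}) give
\begin{equation}\label{hk}
\|h_k\|\le2K\rho_k,\qquad h_k:=z_k-z^*.
\end{equation}
The target is also attainable. Indeed, the correction iteration started at $z^*$ keeps $\|r(y)\|\le2\rho_k$, so it is bounded by (\ref{EB}). Lemma~\ref{lplain} gives $y_k^*$ with $r(y_k^*)=\theta_k$, and (\ref{EB}) gives $\|y_k^*-z^*\|\le K\rho_k$. By Lemma~\ref{lplain} again, the correction iteration started at $p_k$ meets its stopping test within
\begin{equation}\label{cost}
1+\|p_k-y_k^*\|^2/(\alpha\rho_k)^2
\end{equation}
evaluations.

Now let $k\ge k_0+m+1$. Either $p_k=0$, or (\ref{wbound}) and (\ref{hk}) give
\begin{equation}\label{crude}
\|p_k-y_k^*\|\le13\sqrt m\,K\rho_{k-1}.
\end{equation}
For small $c_0$, both cases give $\|p_k-y_k^*\|\le R+1$, and then (\ref{cost}) is at most $\rho_k^{-3}$. Thus all stages $k\ge k_0+m+1$ succeed. By Lemma~\ref{lgeo}, all stages $k\ge k_1$ use interpolation.

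2) \emph{The sampled errors are square summable.} Write $H_j=H_j(z^*)$ and $\Delta_j(h)=r(z^*+h)-H_jh$. For $j\ge k_0+m+1$, put $\kappa_j=\|\Delta_j(h_j)\|/\rho_j$.

The point $z_j$ is one of two candidates. Given the preceding history, each candidate is uniform on a ball of radius $\alpha\rho_j$. The law of $h_j$ therefore has density at most $2/|B(0,\alpha\rho_j)|$. By (\ref{hk}), it is supported in $\{\|h\|\le A\rho_j\}$. Hence (\ref{bk}) gives $\E\kappa_j^2\le Cb_j^2$. For $k\ge k_1$, define
\[
\delta_k=b_k+\sum_{j=k-m-1}^{k-1}(\kappa_j+b_j).
\]
The Cauchy--Schwarz inequality now gives (\ref{dsum}).

3) \emph{The prediction is accurate.} Let $k\ge k_1$ and $k-m-1\le j<k$. Then
\[
\|r_j-H_kh_j\|\le\kappa_j\rho_j+\|H_k-H_j\|\,\|h_j\|\le2K\delta_k\rho_j.
\]
Multiply by the weights and sum. Using (\ref{wbound}) and $\rho_{k-1}=k^a\rho_k$, we obtain
\begin{equation}\label{pred}
\|H_k(p_k-z^*)-\theta_k\|\le u_k\rho_k,
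\end{equation}
where $u_k=12\sqrt m\,Kk^a\delta_k$.

4) \emph{Corrections are cheap.} It remains to show that stage $k\ge k_1$ uses at most $CK^4k^{2a}\delta_k^2$ evaluations after its trial.

The map $\Delta_k$ is $2$-Lipschitz. Suppose that $\|\Delta_k(h)\|>\alpha\rho_k/2$ at some $h$ with $\|h\|\le3K\rho_k$. Then $\|\Delta_k\|>\alpha\rho_k/4$ on $B(h,\alpha\rho_k/8)\subset B(0,A\rho_k)$, which forces $b_k>c_1$ for a constant $c_1>0$.

If $b_k>c_1$, then $\delta_k>c_1$. By (\ref{cost}) and (\ref{crude}), the extra cost is at most $CK^2k^{2a}$, which is within the claimed bound.

Assume instead that $b_k\le c_1$. Then
\begin{equation}\label{sup}
\|\Delta_k(h)\|\le\alpha\rho_k/2\quad\text{for }\|h\|\le3K\rho_k .
\end{equation}
If $\|h\|=K\rho_k$, then (\ref{EB}) gives $\|r(z^*+h)\|\ge\rho_k$, so $\|H_kh\|\ge\rho_k/2$. Hence $\|H_k^{-1}\|\le2K$, and (\ref{pred}) yields
\[
\|p_k-z^*\|\le2K(1+u_k)\rho_k .
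\]

If $u_k\le\alpha/2$, then (\ref{sup}) applies at $p_k-z^*$. Together with (\ref{pred}) it gives $\|r(p_k)-\theta_k\|\le\alpha\rho_k$. The trial is then accepted, and there is no extra cost.

If $u_k>\alpha/2$, then $\|p_k-y_k^*\|\le CKu_k\rho_k$. By (\ref{cost}), the extra cost is at most $CK^2u_k^2\le CK^4k^{2a}\delta_k^2$. Summing over the stages proves (\ref{Qk}). \hfill$\Box$

\begin{lemma}\label{lae}
Let $G$ be firmly nonexpansive and let $a=1/2$. For almost every $v$ in the range of $G$, the solution $z^*$ is unique and all late stages succeed. Moreover, almost surely,
\[
\|z_k-z^*\|=O\big(1/\sqrt{k!}\big),\qquad Q_k=k+o(k).
\]
\end{lemma}
\emph{Proof:} By Lemma~\ref{lreg}, almost every $v$ in the range is $(R,K)$-regular for some integers $R,K$. Then (\ref{EB}) gives uniqueness.

By Lemma~\ref{lsq}, the set $Z$ of points where $\sum_kb_k^2=\infty$ for some integer $A$ is null. Since $G$ is Lipschitz, $G(Z)$ is null too. For regular $v\notin G(Z)$, (\ref{dsum}) shows that $\sum_j\delta_j^2<\infty$ almost surely. Kronecker's lemma gives $\sum_{j\le k}j\delta_j^2=o(k)$, and Lemma~\ref{lkey} completes the proof. \hfill$\Box$

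\begin{theorem}\label{th1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and run Algorithm~1 on (\ref{G1}) with $a=1/2$.

1) For every interior demand, $\err(t)\to0$.

2) For almost every feasible demand, almost surely,
\begin{equation}\label{rate}
\err(t)\le\exp\Big(-(1-o(1))\frac{t\ln t}{2\Gamma}\Big).
\end{equation}
In particular, the error stays below $\varepsilon$ after at most $(2\Gamma+o(1))\Lambda(\varepsilon)$ rounds. The $o(1)$ terms may depend on the instance, the demand and the seed.
\end{theorem}
\emph{Proof:} 1) By Lemma~\ref{lkkt}, $v$ is interior to the range of $G$. By Lemma~\ref{lplain}, the late targets are attained in a fixed bounded set, and the late accepted points are bounded. By (\ref{wbound}), $\sum_j|w_j|\le6\sqrt m$, so the predictions are bounded too. A correction thus needs $O(\rho_k^{-2})$ evaluations, and all late stages succeed. For any solution $z^*$, firm nonexpansiveness gives
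\[
\frac1N\sum_i\|X_i(\omega z_k)-x_i^*\|^2\le r_k^T(z_k-z^*)\to0 .
\]

2) The map $d\mapsto\bar d$ is linear and surjective, so preimages of null sets are null. Hence Lemma~\ref{lae} applies to almost every feasible demand. By (\ref{time}), at round $t$ each agent has completed a successful stage $k\ge(1-o(1))t/\Gamma$. Its error is at most $\|z_k-z^*\|=O(1/\sqrt{k!})$. Since $\ln k!\sim k\ln k$, (\ref{rate}) follows. \hfill$\Box$

Strong convexity can be dropped if the costs are also generic. Replace $f_i(x)$ by $f_i(x)-g_i^Tx$, and write $g=(g_1,\dots,g_N)$. For $z\in\R^{Nn}$, let $P(z)$ have the blocks
\[
P_i(z_i)=\arg\min_{x\in\Omega_i}\{f_i(x)+\tfrac12\|x-z_i\|^2\}.
\]
Let $\Pi$ be the orthogonal projector that replaces every block by the mean of the blocks. Following the partial-inverse construction \cite{Spingarn}, take $m=Nn$ and
\begin{equation}\label{G2}
\begin{split}
G(z)&=\Pi P(z)+(I-\Pi)(z-P(z)),\\
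v&=\Pi d+(I-\Pi)g .
\end{split}
\end{equation}
To evaluate $r(z)$, agent $i$ makes one proximal call and floods $P_i(z_i)-d_i$ and $z_i-P_i(z_i)-g_i$. It outputs its block of $P$ at the latest accepted point. The bound (\ref{time}) is unchanged.

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For almost every $(g,d)$ for which the perturbed problem has a KKT point, its solution is unique, and Algorithm~1 on (\ref{G2}) with $a=1/2$ satisfies (\ref{rate}) almost surely.
\end{theorem}
\emph{Proof:} We have $2G-I=(2\Pi-I)(2P-I)$. The first factor is orthogonal and the second is $1$-Lipschitz, so $G$ is firmly nonexpansive.

Put $x=P(z)$. The equation $G(z)=v$ says that $\sum_ix_i=\sum_id_i$ and that $z_i-x_i-g_i$ equals a common vector $\lambda$. Also, $z_i-x_i\in\partial f_i(x_i)+\mathcal N_{\Omega_i}(x_i)$, where $\mathcal N_{\Omega_i}$ is the normal cone. These are the KKT conditions. Conversely, a KKT point $(x,\lambda)$ gives the solution $z_i=x_i+g_i+\lambda$.

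The map $(g,d)\mapsto v$ is linear and surjective, so Lemma~\ref{lae} applies for almost every such pair. Every optimal allocation forms a KKT point with the same $\lambda$, so uniqueness of $z^*$ gives uniqueness of $x^*$. As $P$ is $1$-Lipschitz, the rate follows as in Theorem~\ref{th1}. \hfill$\Box$

\subsection{Optimality of the Rate}\label{sC}
We construct random costs that hide new information at each scale. Multiplying all costs by $\omega$ changes neither the optimal allocation nor the power of the oracle, so take $\omega=1$. We describe the case $n=1$ with $\Omega_i=\R$. For $n>1$, add $\frac12\sum_{l\ge2}x_{il}^2$ to each cost. The calls then separate by coordinates, and the argument applies to the first one.

For $j\ge0$, put
\[
\gamma_j=\frac1{\ln^2(j+3)},\quad\beta_j=\frac{\gamma_j}{2\sqrt{j+1}},\quad M_j=4\Big\lceil\frac1{\beta_j\gamma_j^3}\Big\rceil,
\]
and let $\ell_0=1$ and $\ell_{j+1}=\ell_j/M_j$. Then $\beta_j\le1/2$ and
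\begin{equation}\label{seq}
\sum_j\beta_j^2<\infty,\quad\sum_j\frac{\gamma_j}{j+1}<\infty,\quad\ln\frac1{\ell_j}\sim\frac{j\ln j}2 .
\end{equation}
A \emph{cell of level $j$} is an interval $I=[\lambda_I,\lambda_I+\ell_j)$ with $\lambda_I\in\ell_j\mathbb Z$. Let $\psi$ be the piecewise linear function on $[0,1]$ with values $0,\frac14,-\frac14,0$ at $0,\frac14,\frac34,1$. Its slopes are $\pm1$ and its integral is zero. Put $\psi_I(\lambda)=\psi((\lambda-\lambda_I)/\ell_j)$. For all agents $i$ and cells $I$, draw independent \emph{amplitudes} $\xi_{i,I}$, uniform on $[-1,1]$.

Start from $X_i^0(\lambda)=3\lambda/4$. Suppose that $X_i^j$ is affine on each level-$j$ cell $I$, with a slope $s\in(1/2,1)$. On that cell, put $\sigma_{i,I}=\min\{s-1/2,1-s\}$ and
\begin{equation}\label{bump}
X_i^{j+1}=X_i^j+\beta_j\sigma_{i,I}\,\xi_{i,I}\,\ell_j\psi_I .
\end{equation}
Since $4$ divides $M_j$, the new function is affine on level-$(j+1)$ cells. It is continuous, and its slopes remain in $(1/2,1)$.

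The functions $X_i^j$ converge uniformly to a function $X_i$ with difference quotients in $[1/2,1]$. It agrees with $X_i^j$ at the endpoints of level-$j$ cells. Let $f_i$ be the convex conjugate of $\lambda\mapsto\int_0^\lambda X_i$. Then $X_i$ is the price response of $f_i$, and $f_i'=X_i^{-1}$. Thus $f_i$ is $1$-strongly convex with a $2$-Lipschitz derivative.

Write $\bar X=\frac1N\sum_iX_i$, and define $\bar X^j$ similarly. Let $\lambda^*=\bar X^{-1}(\bar d)$, and let $I_j$ be the level-$j$ cell containing $\lambda^*$. Call level $j$ \emph{good} if $\sigma_{i,I_j}\ge\gamma_j$ for all $i$ and $|\psi_{I_j}|\ge\gamma_j$ on the closure $\overline{I_{j+1}}$.

We use the following consequence of (\ref{seq}) twice. If events $S_j$ have probability $O(\gamma_j)$, then $\sum_j\mathbf 1_{S_j}/(j+1)$ has finite expectation. By Kronecker's lemma, the set of $j$ for which $S_j$ occurs then has density zero almost surely.

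\begin{lemma}\label{lgood}
For every choice of amplitudes and almost every demand, the good levels have density one, and
\begin{equation}\label{edge}
\operatorname{dist}(\lambda^*,\partial I_j)\ge\ell_j/j^2\quad\text{for all large }j .
\end{equation}
\end{lemma}
\emph{Proof:} Since $\bar X$ is bi-Lipschitz, it suffices to take $\lambda^*$ uniform on a cell of level $0$. The Borel--Cantelli lemma gives (\ref{edge}).

The slopes $s_j$ of $X_i^j$ at $\lambda^*$ form a martingale. The ratios $(s_{j+1}-s_j)/(s_j-1/2)$ are martingale differences bounded by $\beta_j\le1/2$. By (\ref{seq}), their sum and the sum of their squares converge almost surely. Hence $\ln(s_j-1/2)$ has a finite limit. The same holds for $\ln(1-s_j)$. So $\inf_j\sigma_{i,I_j}>0$, and the first condition for a good level holds for all large $j$.

If the second condition fails, then $|\psi_{I_j}(\lambda^*)|<\gamma_j+1/M_j\le2\gamma_j$. This has probability at most $8\gamma_j$, so such levels have density zero. \hfill$\Box$

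Fix an algorithm. By increasing $q$, we may treat each of its outputs as a further call whose answer is ignored. A call of agent $i$ with point $x$ \emph{hits} a cell $I$ if $f_i'(x)\in\overline I$. Let $\tau_{i,j}\in[0,\infty]$ be the first round in which agent $i$ hits $I_j$.

Let $i_1,\dots,i_p$ attain the maximum in (\ref{Gamma}). Call level $j$ \emph{skipped} if it is good and, for some $s$,
\begin{equation}\label{skip}
\tau_{i_s,j+1}<\min\{\tau_{i_{s-1},j}+D_{i_{s-1}i_s},\ \tau_{i_s,j}+N\}.
\end{equation}
Let $Z_J$ count the levels $j<J$ that are skipped or not good.

\begin{lemma}\label{lskip}
For every demand and seed, level $j$ is skipped with probability at most $qN^3\gamma_j$ over the amplitudes. Moreover,
\begin{equation}\label{slow}
\tau_{i_1,J}\ge\Gamma(J-Z_J)-N^2 .
\end{equation}
\end{lemma}
\emph{Proof:} 1) Fix $s$, and write $i=i_s$ and $i'=i_{s-1}$. The event $I_j=I$ depends only on $\bar X^j$ at the endpoints of $I$, hence only on amplitudes of levels below $j$. Condition on this event and on all amplitudes except those of agent $i'$ on cells contained in $I$. Call the remaining amplitudes hidden. They include $\xi_{i',I}$ and are still independent and uniform.

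Each bump vanishes at the endpoints of its cell and has zero integral. So the hidden amplitudes change neither $X_{i'}$ nor its primitive outside the interior of $I$. They therefore change neither the interval $X_{i'}(\overline I)$ nor the values of $f_{i'}$ outside it. The point of a price or proximal call is characterized by a local optimality condition. Thus a call of agent $i'$ that misses $I$ for one choice of hidden amplitudes has the same point and answer for every choice.

It follows that the conditioning determines $\tau_{i',j}$ and the whole execution before that round. Information crosses one link per round. Hence the conditioning also determines all calls of agent $i$ before round $\tau_{i',j}+D_{i'i}$, together with their points. At most $qN$ of these calls hit $I$ before round $\tau_{i,j}+N$. They give a fixed list of at most $qN$ prices $\lambda=f_i'(x)\in\overline I$.

If level $j$ is good and (\ref{skip}) holds for this $s$, then some $\lambda$ on the list lies in $\overline{I_{j+1}}$. This requires
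\[
\sigma_{i',I}\ge\gamma_j,\quad|\psi_I(\lambda)|\ge\gamma_j,\quad|\bar X^{j+1}(\lambda)-\bar d|\le\ell_{j+1}.
\]
The last inequality holds because both numbers lie between the values of $\bar X$ at the endpoints of $I_{j+1}$.

The first two inequalities are decided by the conditioning. When they hold, (\ref{bump}) shows that $\bar X^{j+1}(\lambda)$ is a fixed affine function of $\xi_{i',I}$, whose slope has modulus at least $\beta_j\gamma_j^2\ell_j/N$. The third inequality then has probability at most $N/(M_j\beta_j\gamma_j^2)\le N\gamma_j$. A union bound over the list and over $s$ gives $qN^3\gamma_j$.

2) Define $\pi_1=0$ and $\pi_s=\pi_{s-1}+D_{i_{s-1}i_s}-\Gamma$. This is consistent around the cycle, because its mean is $\Gamma$. Put $V_j=\min_s(\tau_{i_s,j}-\pi_s)$. Then $V_0\ge-N^2$, and $V_j$ is nondecreasing.

At a good level that is not skipped, (\ref{skip}) fails for every $s$. Since $N\ge\Gamma$, this gives $V_{j+1}\ge V_j+\Gamma$. Finally, $\tau_{i_1,J}\ge V_J$, which proves (\ref{slow}). \hfill$\Box$

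\begin{theorem}\label{th3}
Fix a digraph satisfying Assumption~\ref{a1}, as well as $n\ge1$, $q\ge1$ and $\omega>0$. For every algorithm in the model of Section~\ref{s2}, there are $\omega$-strongly convex costs with $2\omega$-Lipschitz gradients and $\Omega_i=\R^n$ such that, for almost every demand, almost surely,
\[
\err(t)\ge\exp\Big(-(1+o(1))\frac{t\ln t}{2\Gamma}\Big).
\]
\end{theorem}
\emph{Proof:} By Lemmas~\ref{lgood} and~\ref{lskip}, both $Z_J=o(J)$ and (\ref{edge}) hold for almost every triple of amplitudes, demand and seed. By Fubini's theorem, we can fix amplitudes for which they hold for almost every demand and seed.

Let $\delta>0$ and $J=\lceil(1+\delta)t/\Gamma\rceil$. For large $t$, (\ref{slow}) gives $t<\tau_{i_1,J}$. The output of agent $i_1$ in round $t$ therefore does not hit $I_J$. By (\ref{edge}) and the Lipschitz bound on $f_{i_1}'$, we get $\err(t)\ge\ell_J/(2J^2)$. Apply (\ref{seq}) and let $\delta\downarrow0$. \hfill$\Box$

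The remainder in Theorem~\ref{th1} depends on the instance. In expectation over a random demand, the same leading term can be attained uniformly over all costs.

Let $d$ have a fixed bounded density with compact support, and fix $R\ge1$ with $2\|\bar d\|\le R$ on that support. Let $\mathcal C$ be the class of all costs and sets that satisfy Assumptions~\ref{a2} and~\ref{a3} and almost surely have an optimal price of norm at most $\omega R$. Consider algorithms that, on every instance in $\mathcal C$, almost surely stop with all agents holding a common price $\lambda$ such that
\[
\Big\|\frac1N\sum_iX_i(\lambda)-\bar d\Big\|\le\varepsilon .
\]
They may know $\varepsilon$, $R$ and the density. Let $T(\varepsilon)$ be the infimum, over these algorithms, of the supremum over $\mathcal C$ of the expected number of rounds.

\begin{theorem}\label{th4}
Fix a digraph satisfying Assumption~\ref{a1}, and fix $n,q,\omega,R$ and the density as above. As $\varepsilon\to0$,
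\[
T(\varepsilon)=(2\Gamma+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .
\]
\end{theorem}
\emph{Proof:} In this proof constants may depend on the fixed data, but not on the instance.

1) \emph{Upper bound.} Fix $a\in[1/4,1/2)$, and let $k$ be the least index with $2\rho_k\le\varepsilon$. Then $k\sim\Lambda(\varepsilon)/a$. Run Algorithm~1 on (\ref{G1}) for at most $k+k^{a+1/2}$ evaluations, and stop if a residual has norm at most $\varepsilon$.

If none does, run the ellipsoid method \cite{NY} from $B(0,R+1)$, or bisection if $n=1$, cutting with $r(z)$ at each center $z$. While $\|r(z)\|>\varepsilon$, every $y\in B(z^*,\varepsilon)$ satisfies
\[
r(z)^T(z-y)\ge\|r(z)\|^2-\varepsilon\|r(z)\|>0,
\]
so this ball is never cut off. The volume shrinks by a fixed factor per step. This second phase therefore finds a residual of norm at most $\varepsilon$ within $C\ln(1/\varepsilon)\le Ck\ln k$ evaluations.

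We bound the probability that the second phase is needed. Put $K=(\ln k)^2$, and let $S$ be the event that $\bar d$ is $(R,K)$-regular. Since $\bar d$ has a bounded density, Lemma~\ref{lreg} gives $\Pr(S^c)\le C/K$. The area formula \cite{EG}, the bound $|\det\nabla G|\le1$ and Lemma~\ref{lsq} with $A=4K$ give
\begin{align*}
\E\Big[\mathbf 1_S\sum_jb_j(z^*)^2\Big]&\le C\int_{\|z\|\le R}\sum_jb_j(z)^2dz\\
&\le CK^{2n+4}.
\end{align*}
For small $\varepsilon$ we have $k\ge k_1$, because $1/\rho_{k_1}\le CK^2$. By Lemma~\ref{lkey}, stage $k$ succeeds on $S$, and
\[
\E[\mathbf 1_S(Q_k-k)]\le CK^{2n+8}k^{2a}.
\]
As $Q_k\ge k$, Markov's inequality shows that the second phase has probability at most
\[
C/K+CK^{2n+8}k^{a-1/2}=O(1/\ln^2k).
\]
The expected number of evaluations is thus at most $k+o(k)$, uniformly over $\mathcal C$. By Lemma~\ref{lgraph}, $\limsup T(\varepsilon)/\Lambda(\varepsilon)\le\Gamma/a$. Now let $a\uparrow1/2$.

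2) \emph{Lower bound.} Take $\omega=1$ and use the random costs constructed above. They satisfy $X_i(0)=0$, so $\|\lambda^*\|\le2\|\bar d\|$ and they belong to $\mathcal C$. Any valid output is within $2\varepsilon$ of $\lambda^*$.

Let $J$ be the largest index with $\ell_J/J^2\ge2\varepsilon$. By (\ref{seq}), $J\sim2\Lambda(\varepsilon)$. By Lemma~\ref{lgood}, the inequality in (\ref{edge}) holds at level $J$ with probability $1-o(1)$. On this event the output of agent $i_1$, treated as a price call, hits $I_J$. The number of rounds is then at least the right side of (\ref{slow}).

Whether a level is good does not depend on the algorithm. Lemma~\ref{lgood}, dominated convergence and Lemma~\ref{lskip} therefore give $\E Z_J=o(J)$, uniformly over algorithms. The expected number of rounds, averaged over the costs, is thus at least $(1-o(1))\Gamma J$. The supremum over $\mathcal C$ is at least this average. \hfill$\Box$

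\begin{remark}
The factor $2$ has the same origin in both bounds. At a typical point, the deviations of a Lipschitz map from affine behavior are square summable over scales. At most of the first $k$ scales they are therefore below $k^{-1/2}$, and (\ref{bump}) makes them almost this large. The lower bounds concern the problem class; particular instances can be solved faster.
\end{remark}

\section{Examples}\label{s4}
The following examples evaluate the bounds analytically. No numerical experiments are reported.

\textbf{Example 1:} The dispatch problem in \cite{Nian} has six generators on a directed ring. The costs are quadratic with absolute-value terms, $\omega=1$, and the feasible total loads form the interval $[163,259]$. Visiting the agents against the direction of the ring gives $\Gamma=5$. By Theorem~\ref{th1}, for almost every load the error is almost surely at most $t^{-(1-o(1))t/10}$. This remains true for any other strongly convex costs on the same intervals, even with a dense set of kinks.

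\textbf{Example 2:} Take the links $i\to i+1$ and all links $i\to j$ with $j<i$. With unit weights and $N\ge3$, this digraph is not weight-balanced. Here $D_{ij}=j-i$ for $j>i$, and $D_{ij}=1$ for $j<i$, so the diameter is $N-1$.

A cycle with $u$ ascending and $w$ descending steps has weight at most $\min\{u,w\}(N-1)+w\le(u+w)N/2$. The cycle through agents $1$ and $N$ attains this bound, so $\Gamma=N/2$. Theorem~\ref{th4} gives $T(\varepsilon)=(N+o(1))\Lambda(\varepsilon)$. The directed ring has the same diameter, but its coefficient is $2N-2$. Hence the diameter alone does not determine the optimal rate.

\section{Conclusion}\label{s5}
For strongly convex resource allocation with arbitrary nonsmooth costs and convex constraints on a fixed strongly connected digraph, the optimal error at almost every feasible demand is $t^{-(1+o(1))t/(2\Gamma)}$, in a model with exact arithmetic and boundedly many local calls per round. A randomized secant iteration on the price attains this rate. The same upper bound holds for generically perturbed convex problems that have a KKT point.

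Our bounds on the lower-order terms grow rapidly with the dimension, and no claim is made about performance at moderate accuracy. It remains open whether polynomial dependence on the dimension is possible, and whether the constant $2\Gamma$ can be attained with messages of size $O(n)$.

\end{document}
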